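# Last-Iterate Convergence of Distributed Random Projected Proximal and Subgradient Algorithms in Hilbert Space, with an Exact Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iiduka proved that a distributed random projected proximal algorithm converges almost surely in Euclidean space, for real-valued convex objectives with bounded subgradients and finitely many linearly regular constraint sets. We analyze the same algorithm in a separable Hilbert space. The objectives may be arbitrary proper lower semicontinuous convex functions, and both objectives and constraints may be sampled from infinite families. Bounded subgradients and linear regularity are replaced by the existence of a Karush–Kuhn–Tucker point. A nonincreasing step size sequence $(\alpha_k)$ makes all users' iterates converge weakly, almost surely, to a common solution of every such problem if and only if
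$$\sum_k\alpha_k^2<\infty\quad\text{and}\quad\liminf_{k\to\infty}k\alpha_k>0 .$$
Thus steps of order $1/k$ always work, whereas steps of order $1/(k\log k)$ can fail, even for one user and one hyperplane. In finite dimension, or under a domain condition that real-valued objectives satisfy, every square-summable, nonsummable sequence works. The subgradient algorithm is treated as well.

**Keywords:** almost sure weak convergence, distributed nonsmooth convex optimization, Hilbert space, proximity operator, random projection algorithm, step size

**Mathematics Subject Classification:** 90C15, 90C25, 90C48

## 1 Introduction

In a network without a central server, each user holds a private convex objective and private convex constraints and communicates only with its neighbors. The users' common task is to minimize the sum of the objectives subject to all the constraints. Projecting onto a user's whole constraint set is often impractical, so random projection methods use one sampled component at a time.

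Iiduka [12] proposed two such methods. Each user averages its neighbors' estimates, takes a proximal or subgradient step, and projects onto a sampled set. His main theorem [12, Theorem 3.1] gives almost sure convergence of the proximal method to a common solution when $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. It assumes that

- the space is $\mathbb R^d$;
- the objectives are real-valued, with bounded subgradients on the local constraint sets;
- there are finitely many constraint sets, and they satisfy a linear regularity inequality.

The regularity inequality [12, Assumption 2.4] is imposed on each user separately, which forces every user's constraint set to equal the global feasible set. Moreover, standard nonsmooth objectives, such as the total variation on $L^2$ or the $\ell^1$ norm on $\ell^2$, take the value $+\infty$ on a dense set.

The earlier work falls into three groups. In Euclidean space, convergence of the iterates of random projection methods was proved under regularity assumptions by Nedić [16], Lee and Nedić [14], Wang and Bertsekas [23], and Bianchi and Hachem [8]. Asi and Duchi [2] showed that the stochastic proximal point method needs moment bounds only at solutions. In Hilbert space, the splitting theorems of Passty [18] and Bianchi [7] allow maximal monotone operators, and hence extended-valued objectives, but they give weak convergence of *weighted averages* of the iterates. Finally, the iterates themselves are known to converge weakly under Lipschitz-type conditions for the projected subgradient method [1] and the stochastic proximal point method [19]; see also [15] for the stochastic proximal gradient method. For penalty schemes, weak convergence is known under conditions on the penalty function and on the growth of the penalty parameter [3, 4]. We know of no earlier theorem on the unaveraged iterates of Iiduka's algorithm for general lower semicontinuous convex data in Hilbert space.

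Our first contribution is such a theorem (Theorem 3.1), with a counterpart for the subgradient method (Theorem 4.1). These contain Theorems 3.1 and 4.1 of [12]. The usual estimates show only that a subsequence of the iterates is asymptotically optimal. In Euclidean space compactness finishes the proof, and in Hilbert space one ordinarily uses increments of size $O(\alpha_k)$ and continuity of the objective. None of these is available here. We use instead an inequality for the proximity operator that is informative at every reference point, including points where the objective is infinite.

Our second contribution is to determine exactly which nonincreasing step sizes work for all problems (Theorem 3.2). The classical condition $\sum\alpha_k=\infty$ is insufficient and must be replaced by $\liminf k\alpha_k>0$.

Several ideas are borrowed. Square-integrable subgradients with mean zero appear in [7], and the stochastic quasi-Fejér argument is that of [10]. Moreau envelopes are used to handle unrelated domains in the product formula of Kato and Masuda [13]. Taking an earlier iterate as a reference point is familiar from last-iterate analysis [22]. Our counterexample builds on the slow rotations through orthogonal directions of Baillon [5] and Hundal [11]. Their trajectories converge weakly but not strongly, while ours does not converge even weakly.

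Section 2 collects the tools and assumptions. Section 3 treats the proximal algorithm and the step-size threshold, and Section 4 the subgradient algorithm. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Definitions and propositions

Let $\mathcal H$ be a separable real Hilbert space, and let $\Gamma_0(\mathcal H)$ be the set of proper lower semicontinuous convex functions $\mathcal H\to(-\infty,+\infty]$. For $f\in\Gamma_0(\mathcal H)$, the point $\mathrm{prox}_f(u)$ is the minimizer of $f+\frac12\|\cdot-u\|^2$. The map $\mathrm{prox}_f$ is nonexpansive, and $p=\mathrm{prox}_f(u)$ if and only if $u-p\in\partial f(p)$ [6]. If $\iota_S$ is the indicator function of a nonempty closed convex set $S$, then $\mathrm{prox}_{\alpha\iota_S}$ is the projection $P_S$ and $\partial\iota_S$ is the normal cone.

For a nonnegative $B\in\Gamma_0(\mathcal H)$ and $\alpha>0$, we use the rescaled Moreau envelope
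$$\mathrm{env}_\alpha B(x):=\min_{y\in\mathcal H}\left\{2\alpha B(y)+\|x-y\|^2\right\}.$$

**Proposition 2.1.** *Let $B\in\Gamma_0(\mathcal H)$ be nonnegative, and let $p=\mathrm{prox}_{\alpha B}(u)$.*

*(i) For every $z\in\mathcal H$, $\ \|p-z\|^2\le\|u-z\|^2+\mathrm{env}_\alpha B(z)$.*

*(ii) If $B(z)=0$, then $\|p-z\|^2\le\|u-z\|^2-\mathrm{env}_\alpha B(u)$.*

*(iii) The function $\mathrm{env}_\alpha B$ is convex, is at most $2\alpha B$, and decreases to $\mathrm d(\cdot,\mathrm{dom}\,B)^2$ as $\alpha\downarrow0$. For $\alpha\le\beta$ and $x,y\in\mathcal H$,*
$$\mathrm{env}_\alpha B\le\mathrm{env}_\beta B\le\tfrac\beta\alpha\,\mathrm{env}_\alpha B,\qquad \mathrm{env}_\alpha B(x)\le2\,\mathrm{env}_\alpha B(y)+2\|x-y\|^2 .$$

*Proof.* Put $b:=u-p\in\alpha\partial B(p)$. For every $y$,
$$\begin{aligned}\|p-z\|^2&=\|u-z\|^2-\|b\|^2+2\langle b,y-p\rangle+2\langle b,z-y\rangle\\&\le\|u-z\|^2-\|b\|^2+2\alpha B(y)-2\alpha B(p)+2\langle b,z-y\rangle .\end{aligned}$$
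For (i), use $B(p)\ge0$ and $2\langle b,z-y\rangle\le\|b\|^2+\|z-y\|^2$, and minimize over $y$. For (ii), take $y=z$ and note that $\mathrm{env}_\alpha B(u)=2\alpha B(p)+\|b\|^2$. Part (iii) follows directly from the definition. ∎

**Proposition 2.2** (Robbins–Siegmund [21]). *Let $Y_k$ and $Z_k$ be nonnegative random variables adapted to $(\mathcal F_k)$. If $\mathrm E[Y_{k+1}\mid\mathcal F_k]\le Y_k+Z_k$ and $\sum Z_k<\infty$ almost surely, then $(Y_k)$ converges almost surely to a finite limit.*

**Proposition 2.3** (Opial's argument [17]). *If $(\|x_k-z\|)_k$ converges for every $z$ in a set $S\subset\mathcal H$, then $(x_k)$ has at most one weak sequential cluster point in $S$.*

### 2.2 Main problem and assumptions

Let $V=\{1,\dots,m\}$ be the set of users. User $i$ has a complete probability space $(I_i,\mu_i)$ and, for each $\omega\in I_i$, a function $f_i^\omega$ and a set $X_i^\omega$. In [12], $I_i$ is finite and $f_i^\omega$ does not depend on $\omega$. To treat functions and sets alike, put
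$$L:=2,\qquad f_{i,1}^\omega:=f_i^\omega,\qquad f_{i,2}^\omega:=\iota_{X_i^\omega}.$$
Sums over $(i,l)$ run over $V\times\{1,\dots,L\}$.

**Assumption 2.1.**

- **(A1)** Every $f_{i,l}^\omega$ belongs to $\Gamma_0(\mathcal H)$.
- **(A2)** The maps $(\omega,x)\mapsto f_{i,l}^\omega(x)$ are jointly measurable.
- **(K)** There are $z^\circ\in\mathcal H$ and $g_{i,l}\in L^2(\mu_i;\mathcal H)$ such that $\omega\mapsto f_{i,l}^\omega(z^\circ)$ is integrable, $g_{i,l}^\omega\in\partial f_{i,l}^\omega(z^\circ)$ for almost every $\omega$, and $\sum_{i,l}\int g_{i,l}^\omega\,d\mu_i=0$.

Condition (A2) makes the proximity operators and envelopes measurable in $\omega$ [9]. Condition (K) says that a Karush–Kuhn–Tucker point exists. It also provides integrable affine minorants, so the integrals below are well defined in $(-\infty,+\infty]$.

**Problem 2.1.** *Under Assumption 2.1,*
$$\text{minimize }\sum_{i\in V}\int f_i^\omega(x)\,d\mu_i\quad\text{over }X:=\{x: x\in X_i^\omega\text{ for all }i\text{ and almost all }\omega\}.$$

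Equivalently, we minimize $F:=\sum_{i,l}\int f_{i,l}^\omega\,d\mu_i$. Define the nonnegative functions
$$B_{i,l}^\omega(x):=f_{i,l}^\omega(x)-f_{i,l}^\omega(z^\circ)-\langle g_{i,l}^\omega,x-z^\circ\rangle,\qquad G:=\sum_{i,l}\int B_{i,l}^\omega\,d\mu_i .$$
By (K), $G=F-F(z^\circ)$. Hence the solution set is $X^\star=\{G=0\}$, and it contains $z^\circ$. We also put
$$D:=\left\{x: x\in\overline{\mathrm{dom}\,f_{i,l}^\omega}\ \text{ for all }i,l\text{ and almost all }\omega\right\}.$$

**Proposition 2.4.** *The hypotheses of [12, Theorem 3.1] imply Assumption 2.1.*

*Proof.* Only (K) needs checking. In [12], the sets $I_i$ are finite, $\mu_i(\{j\})>0$, the $f_i$ are real-valued on $\mathbb R^d$, and a solution $z^\circ$ exists. The regularity assumption there gives $\mathrm d(x,X)\le\sqrt c\sum_{i,j}\mathrm d(x,X_i^j)$ for some $c>0$.

Let $M$ be a Lipschitz constant of $\sum_if_i$ near $z^\circ$. Then $z^\circ$ is a local, hence global, minimizer of $\sum_if_i+M\sqrt c\sum_{i,j}\mathrm d(\cdot,X_i^j)$. The sum rule gives subgradients $g_{i,1}\in\partial f_i(z^\circ)$ and normals $n_{ij}$ to $X_i^j$ at $z^\circ$ whose total is zero. Take $g_{i,2}^j:=n_{ij}/\mu_i(\{j\})$. ∎

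The hypotheses of [12] also imply the next two assumptions.

**Assumption 2.2.** The matrices $W(k)=(w_{ij}(k))$ are doubly stochastic. Their diagonal entries and their nonzero entries are at least some $w>0$. There is $Q\ge1$ such that, for every $k$, the directed graph with edges $\{(i,j):w_{ij}(s)>0\text{ for some }s\in[k,k+Q)\}$ is strongly connected.

**Assumption 2.3.** The random vectors $\Omega(k)=(\Omega_i(k))_{i\in V}$, $k\ge0$, are independent, and $\Omega_i(k)$ has law $\mu_i$.

Let $\mathcal F_k:=\sigma(\Omega(0),\dots,\Omega(k-1))$. Initial points are deterministic. Random initial points independent of the samples are covered by conditioning.

**Proposition 2.5** ([20]). *Let $\Phi(k,s):=W(k-1)\cdots W(s)$, with $\Phi(k,k)$ the identity. Under Assumption 2.2, there are $C>0$ and $\theta\in(0,1)$ such that $|[\Phi(k,s)]_{ij}-1/m|\le C\theta^{k-s}$ for all $k\ge s$ and $i,j\in V$.*

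We consider the following conditions on the step sizes $\alpha_k>0$:
$$\text{(C1)}\ \sum_k\alpha_k=\infty,\qquad\text{(C2)}\ \sum_k\alpha_k^2<\infty,\qquad\text{(C3)}\ \liminf_{k\to\infty}k\alpha_k>0 .$$
Condition (C3) implies (C1).

## 3 Distributed random projected proximal algorithm

**Algorithm 3.1** ([12], with sampled objectives allowed).

*Step 0.* User $i$ chooses $x_i(0)\in\mathcal H$.

*Step 1.* For $k=0,1,\dots$, user $i$ computes
$$v_i(k):=\sum_{j\in V}w_{ij}(k)x_j(k),\qquad x_i(k+1):=P_{X_i^{\Omega_i(k)}}\Big(\mathrm{prox}_{\alpha_kf_i^{\Omega_i(k)}}\big(v_i(k)\big)\Big).\tag{3.1}$$

**Theorem 3.1.** *Suppose that Assumptions 2.1–2.3, (C1), and (C2) hold, together with at least one of the following:*

*(a) $\mathcal H$ is finite-dimensional.*

*(b) $D$ is contained in the closed affine hull of $\mathrm{dom}\,F$.*

*(c) $(\alpha_k)$ is nonincreasing and satisfies (C3).*

*Then there is a random point $x^\star\in X^\star$ such that, almost surely, $x_i(k)\rightharpoonup x^\star$ for all $i\in V$.*

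Condition (b) holds whenever the functions $\int f_i^\omega\,d\mu_i$ are finite on $X$, because then $D=X=\mathrm{dom}\,F$. By Proposition 2.4, each of (a) and (b) recovers [12, Theorem 3.1]. Case (c) requires nothing of the problem beyond Assumption 2.1, and its step-size condition is exact.

**Theorem 3.2.** *For a nonincreasing positive sequence $(\alpha_k)$, the following are equivalent:*

*(i) The conclusion of Theorem 3.1 holds for every instance of Assumptions 2.1–2.3 and all initial points.*

*(ii) Conditions (C2) and (C3) hold.*

*If (C3) fails, then (i) fails for a deterministic instance with one user whose only constraint set is a hyperplane.*

### 3.1 Proof of Theorem 3.1

The proof is written for any number $L$ of successive proximal steps and arbitrary functions $f_{i,l}^\omega$ satisfying Assumption 2.1. The letter $C$ denotes deterministic constants independent of the iteration count. Define
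$$\psi_\alpha(x):=\sum_{i,l}\int\mathrm{env}_\alpha B_{i,l}^\omega(x)\,d\mu_i\quad(\alpha>0),\qquad\psi_0(x):=\sum_{i,l}\int\mathrm d(x,\mathrm{dom}\,f_{i,l}^\omega)^2\,d\mu_i .$$

**Lemma 3.1.** *The functions $\psi_\alpha$, $\alpha\ge0$, are nonnegative, weakly lower semicontinuous, and nondecreasing in $\alpha$. Moreover,*
$$\psi_\alpha\le2\alpha G\ \ (\alpha>0),\qquad\alpha\psi_1\le\psi_\alpha\ \ (0<\alpha\le1),\qquad\{\psi_1=0\}=X^\star,\qquad\{\psi_0=0\}=D .$$

*Proof.* Each $\psi_\alpha$ is convex and at most $mL\|\cdot-z^\circ\|^2$. It is therefore continuous and weakly lower semicontinuous. The inequalities follow from Proposition 2.1(iii). Since the minimum defining the envelope is attained, $\mathrm{env}_1B(x)=0$ if and only if $B(x)=0$. This gives $\{\psi_1=0\}=X^\star$. The last identity is the definition of $D$. ∎

At iteration $k$, we abbreviate $g_{i,l}^{\Omega_i(k)}$ and $B_{i,l}^{\Omega_i(k)}$ to $g_{i,l}$ and $B_{i,l}$. Adding a linear function shifts the argument of the proximity operator, so (3.1) can be written as
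$$y_{i,0}=v_i(k),\qquad u_{i,l}=y_{i,l-1}-\alpha_kg_{i,l},\qquad y_{i,l}=\mathrm{prox}_{\alpha_kB_{i,l}}(u_{i,l}),\qquad x_i(k+1)=y_{i,L}.$$
Put
$$\bar x(k):=\frac1m\sum_ix_i(k),\qquad\Delta_k^2:=\sum_i\|x_i(k)-\bar x(k)\|^2,$$
$$Y_k(z):=\sum_i\|x_i(k)-z\|^2=m\|\bar x(k)-z\|^2+\Delta_k^2,$$
$$R_k:=\sum_{i,l}\mathrm{env}_{\alpha_k}B_{i,l}(u_{i,l}),\qquad S_k:=\sum_{i,l}\|g_{i,l}\|^2,\qquad U_k:=R_k+\alpha_k^2S_k,$$
$$\rho_k:=\alpha_k^2S_k+2\alpha_k\sum_{i,l}\|g_{i,l}\|\,\|y_{i,l-1}-\bar x(k)\| .$$

The operators $\mathrm{prox}_{\alpha_kB_{i,l}}$ fix $z^\circ$, so $\|y_{i,l}-z^\circ\|\le\|y_{i,l-1}-z^\circ\|+\alpha_k\|g_{i,l}\|$. By induction, all the points above are square integrable, and $U_k$ and $\rho_k$ are integrable.

The path $y_{i,0},u_{i,1},y_{i,1},\dots,y_{i,L}$ has $2L$ segments, whose squared lengths add up to at most $U_k$. Also, $\|v_i(k)-\bar x(k)\|\le\Delta_k$. Thus every vertex $y$ of this path satisfies
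$$\|y-v_i(k)\|^2\le2LU_k,\qquad\|y-\bar x(k)\|^2\le4LU_k+2\Delta_k^2 .\tag{3.2}$$

**Lemma 3.2.** *For each $z\in X^\star$, almost surely,*
$$\mathrm E[Y_{k+1}(z)\mid\mathcal F_k]\le Y_k(z)+\mathrm E[\rho_k-R_k\mid\mathcal F_k].\tag{3.3}$$
*For each square-integrable $\mathcal F_k$-measurable point $z\in\mathcal H$, almost surely,*
$$\mathrm E[Y_{k+1}(z)\mid\mathcal F_k]\le Y_k(z)+\mathrm E[\rho_k\mid\mathcal F_k]+\psi_{\alpha_k}(z).\tag{3.4}$$

*Proof.* Expanding squares gives
$$\begin{aligned}\sum_{i,l}\big(\|u_{i,l}-z\|^2-\|y_{i,l-1}-z\|^2\big)&=\alpha_k^2S_k-2\alpha_k\sum_{i,l}\langle g_{i,l},y_{i,l-1}-z\rangle\\&\le\rho_k-2\alpha_k\Big\langle\sum_{i,l}g_{i,l},\,\bar x(k)-z\Big\rangle .\end{aligned}$$
The last inner product has conditional mean zero, by (K) and Assumption 2.3. Double stochasticity gives $\sum_i\|v_i(k)-z\|^2\le Y_k(z)$.

It remains to bound $\sum_{i,l}(\|y_{i,l}-z\|^2-\|u_{i,l}-z\|^2)$. If $z\in X^\star$, then $B_{i,l}(z)=0$ almost surely, and Proposition 2.1(ii) bounds this sum by $-R_k$. For general $z$, Proposition 2.1(i) bounds it by $\sum_{i,l}\mathrm{env}_{\alpha_k}B_{i,l}(z)$, whose conditional mean is $\psi_{\alpha_k}(z)$. ∎

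**Lemma 3.3.** *Under (C2),*
$$\sum_{k=0}^\infty\mathrm E\big[U_k+\Delta_k^2+\rho_k+\psi_{\alpha_k}(\bar x(k))+\|\bar x(k+1)-\bar x(k)\|^2\big]<\infty .$$

*Proof.* We have
$$x_i(k)=\sum_j[\Phi(k,0)]_{ij}x_j(0)+\sum_{s<k}\sum_j[\Phi(k,s+1)]_{ij}\big(x_j(s+1)-v_j(s)\big).$$
The same formula, with every matrix entry replaced by $1/m$, gives $\bar x(k)$. By Proposition 2.5 and (3.2), $\Delta_k\le C\theta^k+C\sum_{s<k}\theta^{k-s}\sqrt{U_s}$. Young's convolution inequality then yields a constant $C_0$ such that, for all $K$,
$$\sum_{k\le K}\Delta_k^2\le C_0\Big(1+\sum_{k\le K}U_k\Big).\tag{3.5}$$
By (3.2), $\rho_k\le\alpha_k^2S_k+C\alpha_k\sqrt{S_k}\sqrt{U_k+\Delta_k^2}$. Consequently,
$$\rho_k\le\frac{U_k+\Delta_k^2}{2(1+C_0)}+C\alpha_k^2S_k.\tag{3.6}$$
Take expectations in (3.3) with $z=z^\circ$ and sum over $k\le K$. Using (3.5), (3.6), and $R_k=U_k-\alpha_k^2S_k$, we obtain
$$\mathrm EY_{K+1}(z^\circ)+\frac12\sum_{k\le K}\mathrm EU_k\le C+C\sum_{k\le K}\alpha_k^2\,\mathrm ES_k .\tag{3.7}$$
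Since $\mathrm ES_k$ is a finite constant, $\sum\mathrm EU_k<\infty$. Inequalities (3.5) and (3.6) now give the assertion for $\Delta_k^2$ and $\rho_k$.

By independence, Proposition 2.1(iii), and (3.2),
$$\mathrm E\psi_{\alpha_k}(\bar x(k))=\mathrm E\sum_{i,l}\mathrm{env}_{\alpha_k}B_{i,l}(\bar x(k))\le C\,\mathrm E[U_k+\Delta_k^2].$$
Finally, $\bar x(k)$ is the mean of the $v_i(k)$, so (3.2) gives $\|\bar x(k+1)-\bar x(k)\|^2\le2LU_k$. ∎

**Lemma 3.4.** *Under (C1) and (C2), the following hold almost surely.*

*(i) $\Delta_k\to0$, and $(\|\bar x(k)-z\|)_k$ converges for every $z\in X^\star$.*

*(ii) $\sum_k\alpha_k\psi_1(\bar x(k))<\infty$, and every weak cluster point of $(\bar x(k))$ belongs to $D$.*

*(iii) The sequence $(\bar x(k))$ has exactly one weak cluster point $x^\star$ in $X^\star$. If $k_n\to\infty$ and $\psi_1(\bar x(k_n))\to0$, then $\bar x(k_n)\rightharpoonup x^\star$.*

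*Proof.* Lemma 3.3 gives $\Delta_k\to0$. By (3.3) and Proposition 2.2, $(Y_k(z))$ converges almost surely for all $z$ in a countable dense subset of $X^\star$. The triangle inequality extends the convergence of $\|\bar x(k)-z\|$ to all $z\in X^\star$. This proves (i), and shows that $(\bar x(k))$ is bounded.

For large $k$, both $\alpha_k\psi_1$ and $\psi_0$ are at most $\psi_{\alpha_k}$. Hence (ii) follows from Lemmas 3.1 and 3.3.

By (ii) and (C1), $\psi_1(\bar x(k))\to0$ along some subsequence. Every weak cluster point of any such subsequence lies in $X^\star$, by Lemma 3.1. Proposition 2.3 gives (iii). ∎

*Proof of Theorem 3.1.* Since $\Delta_k\to0$, it suffices to prove that $\bar x(k)\rightharpoonup x^\star$ almost surely. The limit is then measurable because $\mathcal H$ is separable.

**Case (a).** The point $x^\star$ is a strong cluster point, and $\|\bar x(k)-x^\star\|$ converges. Its limit is therefore zero.

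**Case (b).** Fix $z\in\mathrm{dom}\,F$ and define the continuous affine function
$$A(x):=m\|x-z\|^2-m\|x-z^\circ\|^2 .$$
Then $A_k:=A(\bar x(k))$ equals $Y_k(z)-Y_k(z^\circ)$. By (3.3), the variables
$$\pi_k:=Y_k(z^\circ)+\mathrm E[\rho_k\mid\mathcal F_k]-\mathrm E[Y_{k+1}(z^\circ)\mid\mathcal F_k]$$
are nonnegative, and $\sum\mathrm E\pi_k\le Y_0(z^\circ)+\sum\mathrm E\rho_k<\infty$. Inequality (3.4) and Lemma 3.1 give
$$\mathrm E[A_{k+1}\mid\mathcal F_k]\le A_k+\pi_k+2\alpha_kG(z).$$
The martingale differences $A_{k+1}-\mathrm E[A_{k+1}\mid\mathcal F_k]$ have variances at most $C\,\mathrm E\|\bar x(k+1)-\bar x(k)\|^2$. By Lemma 3.3, their series converges almost surely. Thus, almost surely,
$$A_{k+1}\le A_k+2\alpha_kG(z)+c_k,\qquad\text{where }\sum_kc_k\text{ converges}.\tag{3.8}$$

Fix an outcome for which (3.8) and Lemma 3.4 hold, and let $T>0$. For large $k$, let $J_k^-$ be the shortest integer interval ending at $k$ over which the step sizes add up to at least $T$. Let $J_k^+$ be the shortest such interval starting at $k$. As $k\to\infty$, both intervals move to infinity, and both step-size sums tend to $T$.

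Choose $k^\pm\in J_k^\pm$ to minimize $\psi_1(\bar x(\cdot))$. Then
$$\psi_1(\bar x(k^\pm))\le\frac1T\sum_{s\in J_k^\pm}\alpha_s\psi_1(\bar x(s))\to0,$$
so $A_{k^\pm}\to A(x^\star)$ by Lemma 3.4(iii). Summing (3.8) from $k^-$ to $k-1$, and from $k$ to $k^+-1$, gives
$$A_{k^+}-2TG(z)-o(1)\le A_k\le A_{k^-}+2TG(z)+o(1).$$
Since $T$ is arbitrary, $A_k\to A(x^\star)$. Equivalently,
$$\langle\bar x(k)-x^\star,z-z^\circ\rangle\to0 .$$

Almost surely, this holds for all $z$ in a countable dense subset of $\mathrm{dom}\,F$. If $y$ is a weak cluster point of $(\bar x(k))$, then $y-x^\star$ is orthogonal to the closed linear span of $\mathrm{dom}\,F-z^\circ$. By Lemma 3.4(ii) and (b), it also belongs to this span. Hence $y=x^\star$.

**Case (c).** Put $a_s:=\mathrm E\psi_{\alpha_s}(\bar x(s))$. For each $j\ge0$, choose a deterministic index $s_j\in[2^j,2^{j+1})$ that minimizes $a_s$, and let $z_j:=\bar x(s_j)$. By Lemma 3.3,
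$$\sum_j2^ja_{s_j}\le\sum_sa_s<\infty .\tag{3.9}$$
For large $j$, Lemma 3.1 and (C3) give $\mathrm E\psi_1(z_j)\le a_{s_j}/\alpha_{s_j}\le C2^ja_{s_j}$. Therefore $\psi_1(z_j)\to0$ almost surely, and Lemma 3.4(iii) shows that
$$z_j\rightharpoonup x^\star\quad\text{almost surely}.\tag{3.10}$$

Although $F(z_j)$ may be infinite, $z_j$ is an admissible reference point in (3.4) for $k\ge s_j$. The steps are nonincreasing, so $\psi_{\alpha_k}(z_j)\le\psi_{\alpha_{s_j}}(z_j)$ for these $k$. Also, $Y_{s_j}(z_j)=\Delta_{s_j}^2$.

Given $\varepsilon>0$, sum (3.4) from $s_j$ up to the first time at which $Y_k(z_j)\ge\varepsilon$, stopping at $s_{j+1}$ at the latest. Taking expectations gives
$$\varepsilon\Pr\Big\{\max_{s_j\le k\le s_{j+1}}Y_k(z_j)\ge\varepsilon\Big\}\le\mathrm E\Delta_{s_j}^2+\sum_{k=s_j}^{s_{j+1}-1}\mathrm E\rho_k+2^{j+2}a_{s_j}.$$
The right side is summable in $j$, by Lemma 3.3 and (3.9). The Borel–Cantelli lemma yields
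$$\max_{s_j\le k\le s_{j+1}}\|\bar x(k)-z_j\|\to0\quad\text{almost surely}.$$
Together with (3.10), this completes the proof. ∎

### 3.2 Step size analysis for Algorithm 3.1

The main part of Theorem 3.2 is the following construction.

**Proposition 3.1.** *Let $(\alpha_k)$ be positive and nonincreasing, with $\liminf k\alpha_k=0$. There are a closed linear hyperplane $X\subset\ell^2$, a function $f\in\Gamma_0(\ell^2)$ with $f\ge0=f(0)$, and a point $x(0)\in X$ such that the sequence*
$$x(k+1)=T_kx(k),\qquad T_k:=P_X\circ\mathrm{prox}_{\alpha_kf},$$
*does not converge weakly.*

*Proof.* Take orthonormal vectors $q,e,a_1,b_1,a_2,b_2,\dots$, and put $X:=q^\perp$ and $c_\nu:=(e+b_\nu)/\sqrt2$. We make the iterates turn through the directions $a_1,c_1,a_2,c_2,\dots$, so that their $e$-coordinate oscillates.

**Step 1: a polygon in $X$.** Stage $\nu\ge1$ consists of the unit quarter circle from $a_\nu$ to $c_\nu$, followed by the one from $c_\nu$ to $a_{\nu+1}$. Divide each of them into $2^{\nu+4}$ equal arcs. List all the division points in order as $d_0=a_1,d_1,d_2,\dots$, and let $\delta_n$ be the angle between $d_n$ and $d_{n+1}$. Then $\sum\delta_n^2=\pi^2/32<1/2$. Define
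$$r_0:=1,\qquad r_{n+1}:=r_n\cos^2\delta_n,\qquad z_n:=r_nd_n .$$
The radii $r_n$ decrease strictly and remain at least $1/2$.

Edge $n$ joins $z_n$ to $z_{n+1}$. Denote its length by $\ell_n\in(0,1]$ and its unit direction by $t_n$. Let $n_\nu$ be the index with $d_{n_\nu}=a_\nu$. Edge $n$ belongs to stage $\nu$ if $n_\nu\le n<n_{\nu+1}$.

We claim that, for each edge $n$ of stage $\nu$, there is $\gamma_n>0$ such that
$$\langle t_n,z_j-z_{n+1}\rangle\ge\gamma_n-\sum_{\kappa>\nu}\langle z_j,b_\kappa\rangle\qquad(j\ge n+2).\tag{3.11}$$
Let $d'$ be the forward unit tangent at $d_{n+1}$ to the quarter circle containing $d_n$ and $d_{n+1}$. From $d_n=\cos\delta_n\,d_{n+1}-\sin\delta_n\,d'$, we get $t_n=\lambda d'-\lambda'd_{n+1}$ with $\lambda,\lambda'\in(0,1)$. Hence
$$\langle t_n,z_j-z_{n+1}\rangle\ge\lambda\langle d',z_j\rangle+\gamma_n,\qquad\gamma_n:=\lambda'(r_{n+1}-r_{n+2})>0 .$$
If $d_j$ lies on the same quarter circle, then $\langle d',z_j\rangle\ge0$. Otherwise there are two possibilities, with $\vartheta\in[0,\pi/2]$. In both we use that all coordinates of $z_j$ are nonnegative.

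- If $d'=-\sin\vartheta\,a_\nu+\cos\vartheta\,c_\nu$, then $\langle a_\nu,z_j\rangle=0$, so $\langle d',z_j\rangle\ge0$.
- If $d'=-\sin\vartheta\,c_\nu+\cos\vartheta\,a_{\nu+1}$, then $d_j$ lies in a stage $\kappa>\nu$, and $\langle d',z_j\rangle\ge-\langle c_\nu,z_j\rangle=-\langle b_\kappa,z_j\rangle/\sqrt2$.

This proves (3.11).

**Step 2: the objective function.** Put $\eta_n:=\min\{\ell_{n+1}/3,\ \gamma_n/2,\ 2^{-n}/200\}$. In Step 4 we choose numbers $\Lambda_\nu>0$ and heights $h_n>0$ with
$$h_0\le\ell_0,\qquad h_{n+1}\le\eta_nh_n .\tag{3.12}$$
Lift the vertices and assign values to them by
$$p_n:=z_n+h_nq,\qquad\phi_n:=\sum_\kappa\Lambda_\kappa\langle z_n,b_\kappa\rangle\ge0 .$$
The last sum has at most one nonzero term.

Let $f$ be the supremum of all continuous affine functions $A$ such that $A(p_j)\le\phi_j$ for every $j$. Then $f\in\Gamma_0(\ell^2)$, $f\ge0$, and $f(p_j)\le\phi_j$. In particular, $f(p_{n_\nu})=0$. Since $p_{n_\nu}\rightharpoonup0$, also $f(0)=0$.

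For an edge $n$ of stage $\nu$, define
$$\sigma_n:=\frac{h_n-h_{n+1}}{\ell_n},\qquad A_n(y):=-\langle q+\sigma_nt_n,\,y-p_{n+1}\rangle .$$
By (3.12), $h_n/2\le\sigma_n\le h_n/\ell_n\le1$. We have $A_n(p_n)=A_n(p_{n+1})=0$. For $j<n$,
$$A_n(p_j)\le-h_{n-1}+h_{n+1}+2\sigma_n\le-h_{n-1}+3h_n/\ell_n\le0 .$$
For $j\ge n+2$, we apply (3.11) and $h_{n+1}\le\sigma_n\gamma_n$. Altogether,
$$A_n(p_j)\le\sum_{\kappa>\nu}\langle z_j,b_\kappa\rangle\qquad\text{for all }j.\tag{3.13}$$

**Step 3: crossing an edge.** Fix an edge $n$ of stage $\nu$. For integers $s\ge0$, put
$$\tilde h_s:=h_n(1+\sigma_n^2)^{-s},\qquad\tilde z_s:=z_n+\frac{h_n-\tilde h_s}{\sigma_n}\,t_n,\qquad\tilde p_s:=\tilde z_s+\tilde h_sq .$$
Let $N_n$ be the first $s$ with $\tilde h_s\le2\eta_nh_n$. Since $1+\sigma_n^2\le2$, we have $\tilde h_{N_n}\ge\eta_nh_n\ge h_{n+1}$. Thus $\tilde p_s$ lies on the segment $[p_n,p_{n+1}]$ for $s\le N_n$. From $\sigma_n\ge h_n/2$ and $\log(1+\sigma_n^2)\ge\sigma_n^2/2$, we get
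$$\|\tilde z_{N_n}-z_{n+1}\|\le4\eta_n,\qquad N_n\le h_n^{-2}\big(1+8\log(1/\eta_n)\big).\tag{3.14}$$
Because $\tilde h_s-\tilde h_{s+1}=\sigma_n^2\tilde h_{s+1}$, we also have $\tilde z_s-\tilde p_{s+1}=\tilde h_{s+1}\nabla A_n$.

Let $s<N_n$, and let $k$ be any index such that
$$\alpha_k\Lambda_\kappa\ge1\qquad\text{for all }\kappa>\nu .\tag{3.15}$$
Consider the affine function
$$A:=\alpha_k^{-1}\tilde h_{s+1}A_n+\Lambda_\nu\langle b_\nu,\cdot\rangle .$$
By (3.13), (3.15), and $\tilde h_{s+1}\le1$, it satisfies $A(p_j)\le\phi_j$ for all $j$, with equality for $j=n,n+1$. Therefore $A\le f$, and convexity of $f$ gives equality on $[p_n,p_{n+1}]$. It follows that $\nabla A\in\partial f(\tilde p_{s+1})$, that is,
$$\tilde p_{s+1}=\mathrm{prox}_{\alpha_kf}(\tilde z_s+\alpha_k\Lambda_\nu b_\nu).$$
By nonexpansiveness,
$$\|T_k\tilde z_s-\tilde z_{s+1}\|\le\alpha_k\Lambda_\nu .\tag{3.16}$$

**Step 4: choice of the parameters.** Within stage $\nu$, set $h_{n+1}=\eta_nh_n$ for $n_\nu\le n<n_{\nu+1}-1$. Only the initial heights $\bar h_\nu:=h_{n_\nu}$ remain free. By (3.14),
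$$\sum_{n=n_\nu}^{n_{\nu+1}-1}N_n\le M_\nu/\bar h_\nu^2,$$
where $M_\nu$ depends only on the polygon of Step 1.

Put $\varepsilon_\nu:=2^{-\nu}/100$ and $K_0':=0$. Given $K_{\nu-1}'$, set $\Lambda_\nu:=1/\alpha_{K_{\nu-1}'}$. Since $\liminf k\alpha_k=0$, there is an integer $K_\nu>K_{\nu-1}'$ such that $\bar h_\nu:=\varepsilon_\nu/\sqrt{K_\nu}$ satisfies (3.12) and
$$\frac{M_\nu}{\bar h_\nu^2}\,\alpha_{K_\nu}\Lambda_\nu=\frac{M_\nu\Lambda_\nu}{\varepsilon_\nu^2}\,K_\nu\alpha_{K_\nu}\le\varepsilon_\nu .\tag{3.17}$$
Set $K_\nu':=K_\nu+\lceil M_\nu/\bar h_\nu^2\rceil$. This induction defines all the parameters, and hence $f$. As the steps are nonincreasing, (3.15) holds for every $k\le K_\nu'$.

**Step 5: the iterates.** Let $x(0):=z_0$. Starting at time $K_\nu$, allot $N_n$ consecutive iterations to each edge $n$ of stage $\nu$, in order. These iterations end by time $K_\nu'<K_{\nu+1}$. If those of edge $n$ start at time $k$, then (3.14), (3.16), and nonexpansiveness give
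$$\|x(k+N_n)-z_{n+1}\|\le\|x(k)-z_n\|+N_n\alpha_{K_\nu}\Lambda_\nu+4\eta_n .$$
By (3.17), the terms $N_n\alpha_{K_\nu}\Lambda_\nu$ add up to at most $\varepsilon_\nu$ over stage $\nu$.

Before stage $\nu$ there is a waiting period of at most $K_\nu$ iterations. The point $p_{n_\nu}$ minimizes $f$, so it is fixed by every $\mathrm{prox}_{\alpha_kf}$. Hence, for $x\in X$,
$$\|T_kx-z_{n_\nu}\|^2\le\|x-p_{n_\nu}\|^2=\|x-z_{n_\nu}\|^2+\bar h_\nu^2 .$$
During the wait, the distance to $z_{n_\nu}$ therefore grows by at most $\sqrt{K_\nu}\,\bar h_\nu=\varepsilon_\nu$.

The total of all these errors is at most $2\sum\varepsilon_\nu+4\sum\eta_n\le0.06$. So the iterates pass within $0.06$ of each $z_n$ in turn. Now $\langle z_n,e\rangle=0$ when $d_n=a_\nu$, while $\langle z_n,e\rangle\ge1/(2\sqrt2)>0.35$ when $d_n=c_\nu$. Consequently,
$$\liminf_k\langle x(k),e\rangle\le0.06<0.29\le\limsup_k\langle x(k),e\rangle .\qquad∎$$

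*Proof of Theorem 3.2.* Theorem 3.1(c) shows that (ii) implies (i).

If (C3) fails, use the instance of Proposition 3.1. It satisfies (K) with $z^\circ=0$ and zero subgradients.

If (C2) fails, take $m=1$, $\mathcal H=X_1^\omega=\mathbb R$, and $f_1^\omega(x)=\omega x$, where $\omega=\pm1$ with equal probabilities. Then (K) holds, and $x_1(k)=x_1(0)-\sum_{s<k}\alpha_s\Omega_1(s)$. This diverges almost surely by Kolmogorov's three-series theorem. ∎

## 4 Distributed random projected subgradient algorithm

**Algorithm 4.1** ([12], with sampled objectives allowed).

*Step 0.* User $i$ chooses $x_i(0)\in\mathcal H$.

*Step 1.* For $k=0,1,\dots$, user $i$ computes $v_i(k)$ as in (3.1), selects an $\mathcal F_{k+1}$-measurable subgradient $\xi_i(k)\in\partial f_i^{\Omega_i(k)}(v_i(k))$, and sets
$$x_i(k+1):=P_{X_i^{\Omega_i(k)}}\big(v_i(k)-\alpha_k\xi_i(k)\big).$$

For this explicit method we add a growth condition.

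**Assumption 4.1.** The functions $f_i^\omega$ and $\int f_i^\omega\,d\mu_i$ are real-valued. There is $M>0$ such that $\mathrm E[\|\xi_i(k)\|^2\mid\mathcal F_k]\le M(1+\|v_i(k)\|^2)$ for all $i$ and $k$.

This covers both the bounded subgradients of [12, Theorem 4.1] and the Lipschitz continuous gradients of [14].

**Theorem 4.1.** *Under Assumptions 2.1–2.3 and 4.1, (C1), and (C2), the sequences $(x_i(k))$, $i\in V$, generated by Algorithm 4.1 almost surely converge weakly to a common random point of $X^\star$.*

### 4.1 Proof of Theorem 4.1

Keep the notation of Subsection 3.1, with three changes:
$$u_{i,1}:=v_i(k),\qquad y_{i,1}:=v_i(k)-\alpha_k\xi_i(k),\qquad S_k:=\sum_{i,l}\|g_{i,l}\|^2+\sum_i\|\xi_i(k)\|^2 .$$
The bounds (3.2) still hold, and Assumption 4.1 gives square integrability by induction. For every $z$, the subgradient inequality gives
$$\|y_{i,1}-z\|^2\le\|v_i(k)-z\|^2-2\alpha_k\langle g_{i,1},v_i(k)-z\rangle+\alpha_k^2\|\xi_i(k)\|^2-2\alpha_kB_{i,1}(u_{i,1})+2\alpha_kB_{i,1}(z).$$

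Treat the projection step as in Lemma 3.2, and use $\mathrm{env}_\alpha B\le2\alpha B$. This proves (3.3). It also proves (3.4) for fixed $z\in\mathrm{dom}\,F$, with $2\alpha_kG(z)$ in place of $\psi_{\alpha_k}(z)$.

Inequality (3.7) follows as before. Now $\mathrm ES_k\le C(1+\mathrm EY_k(z^\circ))$, so (3.7), (C2), and the discrete Gronwall inequality give $\sup_k\mathrm EY_k(z^\circ)<\infty$. Thus $\sup_k\mathrm ES_k<\infty$, and Lemmas 3.3 and 3.4 remain valid.

Assumption 4.1 gives $D=X=\mathrm{dom}\,F$. The proof of Case (b) used (3.4) only for fixed $z\in\mathrm{dom}\,F$, and only through the bound $2\alpha_kG(z)$. It therefore applies unchanged. ∎

## 5 Examples

**Example 5.1 ($\ell^1$ objectives and ball constraints).** The following is an infinite-dimensional analogue of the test problem in [12]. Let $\mathcal H=\ell^2$ and $f_i(x)=\sum_j|x_j-b_{ij}|$, where each $b_i$ has finite support. Let the constraints be finitely many closed balls with a common interior point, each sampled with positive probability. Every $f_i$ is infinite on a dense set.

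A solution $z^\circ$ exists by weak compactness. Since $\ell^1$ meets the interior of $X$, the sum rule gives a subgradient of $\sum_if_i$ at $z^\circ$ and normals to the balls whose total is zero. This subgradient splits coordinatewise into subgradients of the $f_i$. The pieces lie in $\ell^2$, because all but finitely many coordinates can be split equally. Thus (K) holds.

Moreover, $\mathrm{dom}\,F=X\cap\ell^1$ is dense in $D=X$. Theorem 3.1(b) therefore applies to every step size sequence satisfying (C1) and (C2).

**Example 5.2 (Passty's method without averaging).** Let $f_1,\dots,f_L\in\Gamma_0(\mathcal H)$ satisfy $0\in\sum_l\partial f_l(z^\circ)$ for some $z^\circ$, and consider
$$x(k+1)=\mathrm{prox}_{\alpha_kf_L}\circ\cdots\circ\mathrm{prox}_{\alpha_kf_1}(x(k)).$$
Subsection 3.1 applies with $m=1$ and a one-point sample space. Combined with Proposition 3.1, it gives the following for each $L\ge2$: nonincreasing square-summable steps make $(x(k))$ converge weakly to a minimizer of $\sum_lf_l$ for all such data if and only if (C3) holds.

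In particular, $\alpha_k=a/(k+1)^\gamma$ works for every $a>0$ and $\gamma\in(1/2,1]$. The sequence $\alpha_k=1/((k+2)\log(k+2))$ satisfies (C1) and (C2), yet it fails on some instance.

## 6 Conclusion and future work

The convergence theorems of [12] extend to separable Hilbert spaces and to sampled families of objectives and constraints, with a Karush–Kuhn–Tucker point in place of linear regularity. The proximal algorithm needs no subgradient bound and accepts extended-valued objectives. On this class, its nonincreasing step sizes guarantee convergence exactly when they are square summable and bounded below by a positive multiple of $1/(k+1)$.

Weak convergence cannot be replaced by norm convergence, since Hundal's alternating projection example [11] is an instance of Algorithm 3.1. Two questions are not settled here. One is the exact condition for step sizes that are not monotone. The other is whether (C2) remains necessary for deterministic objectives, since our example for its necessity samples the objective.

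## References

1. Alber, Ya.I., Iusem, A.N., Solodov, M.V.: On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. Mathematical Programming **81**, 23–35 (1998)
2. Asi, H., Duchi, J.C.: Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. SIAM Journal on Optimization **29**, 2257–2290 (2019)
3. Attouch, H., Czarnecki, M.-O.: Asymptotic behavior of coupled dynamical systems with multiscale aspects. Journal of Differential Equations **248**, 1315–1344 (2010)
4. Attouch, H., Czarnecki, M.-O., Peypouquet, J.: Prox-penalization and splitting methods for constrained variational problems. SIAM Journal on Optimization **21**, 149–173 (2011)
5. Baillon, J.-B.: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. Journal of Functional Analysis **28**, 369–376 (1978)
6. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)
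7. Bianchi, P.: Ergodic convergence of a stochastic proximal point algorithm. SIAM Journal on Optimization **26**, 2235–2260 (2016)
8. Bianchi, P., Hachem, W.: Dynamical behavior of a stochastic forward–backward algorithm using random monotone operators. Journal of Optimization Theory and Applications **171**, 90–120 (2016)
9. Castaing, C., Valadier, M.: Convex Analysis and Measurable Multifunctions. Springer (1977)
10. Combettes, P.L., Pesquet, J.-C.: Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. SIAM Journal on Optimization **25**, 1221–1248 (2015)
11. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Analysis **57**, 35–61 (2004)
12. Iiduka, H.: Almost sure convergence of random projected proximal and subgradient algorithms for distributed nonsmooth convex optimization. arXiv:1510.07107 (2015)
13. Kato, T., Masuda, K.: Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals. Journal of the Mathematical Society of Japan **30**, 169–178 (1978)
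14. Lee, S., Nedić, A.: Distributed random projection algorithm for convex optimization. IEEE Journal of Selected Topics in Signal Processing **7**, 221–229 (2013)
15. Madariaga, J.I.: Convergence of the iterates of the stochastic proximal gradient method. arXiv:2604.13388 (2026)
16. Nedić, A.: Random algorithms for convex minimization problems. Mathematical Programming **129**, 225–253 (2011)
17. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bulletin of the American Mathematical Society **73**, 591–597 (1967)
18. Passty, G.B.: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. Journal of Mathematical Analysis and Applications **72**, 383–390 (1979)
19. Pischke, N.: Weak convergence of the stochastic proximal point method in metric spaces. Preprint (2026)
20. Ram, S.S., Nedić, A., Veeravalli, V.V.: Distributed stochastic subgradient projection algorithms for convex optimization. Journal of Optimization Theory and Applications **147**, 516–545 (2010)
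21. Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics, pp. 233–257. Academic Press (1971)
22. Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In: Proceedings of the 30th International Conference on Machine Learning, pp. 71–79 (2013)
23. Wang, M., Bertsekas, D.P.: Stochastic first-order methods with random constraint projection. SIAM Journal on Optimization **26**, 681–717 (2016)
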